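# A Short Analysis of the Bounded-Variance Algorithm for Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dagum and Luby proved that, in a belief network without extreme conditional probabilities, an inference on a constant number of nodes has a relative approximation computable in randomized polynomial time. For networks of constant depth, they also obtained a deterministic subexponential algorithm. Their first proof invokes the Stopping-Rule Theorem. Their second invokes Nisan's theorem on pseudorandom generators, and hence lower bounds for Boolean circuits.

We prove both results, for the same algorithms, from first principles. For the *randomized* algorithm, we apply Markov's inequality to an exponential evaluated at the moment of halting. For the *deterministic* algorithm, we show that the few pseudorandom bits on which the answer depends are exactly independent, so no circuit complexity is needed.

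**Keywords:** Bayesian inference, stopping rules, limited independence

## 1 Approximation Algorithms

A belief network specifies a joint distribution by a directed acyclic graph and a table $\mathbf{Pr}[V\mid\pi(V)]$ for each node $V$, where $\pi(V)$ is the set of parents of $V$. Inference in these networks is **NP**-hard, whether exact [4] or approximate [6]. Dagum and Luby [7] identified a broad class for which the following problem is tractable.

INSTANCE: A network on $n$ binary nodes, with tables of size polynomial in $n$, and an instantiation $w$ of nodes $\mathcal W=\{W_1,\dots,W_k\}$

RELATIVE APPROXIMATION: A number $\phi$ with $|\phi-\mu|\le\epsilon\mu$, where $\mu=\mathbf{Pr}[\mathcal W=w]$

A conditional probability is a ratio of two such quantities $\mu$. Let $l_i$ and $u_i$ be the least and greatest values of $\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]$, and put
$$\Pi=\prod_{i=1}^k u_i,\qquad \sigma=\max_i\frac{u_i}{l_i},\qquad \Gamma=\frac{4(1+\epsilon)}{\epsilon^2}.$$
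The number $\sigma$ is at most the *local variance bound* of [7], which takes the maximum over all nodes and values. We place no restriction on the table entries of nodes outside $\mathcal W$.

The main theorem of [7] (Theorem 1 and Corollary 2 there) concerns the *bounded-variance algorithm*. It states that the algorithm attains relative error $\epsilon$, with probability at least $1-\delta$, from an expected number of samples at most
$$\frac{\Pi}{\mu}\,\Gamma\ln\frac2\delta\;\le\;\sigma^k\,\Gamma\ln\frac2\delta. \tag{1}$$
Its deterministic counterpart (Theorem 6 there) assumes constant $k$, constant depth and polynomial $\sigma$. It gives relative error below $n^{-q}$, for any fixed $q$, in time $2^{(\log n)^{O(1)}}$.

We prove these three statements under their original numbers. As printed, (1) overlooks that the last sample may overshoot the stopping threshold. We give the corrected bound for the original threshold, and the same proof gives (1) exactly for a slightly lower threshold. The separate hardness result of [7] for large evidence sets is not treated here.

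## 2 Earlier Versus Present Proofs

The randomized analysis in [7] consists of an appeal to the Stopping-Rule Theorem of Dagum, Karp, Luby and Ross [5]. That theorem is approached by translating "the algorithm halts too early" and "the algorithm halts too late" into deviations at two fixed sample sizes. These sizes must be rounded to integers, and the two cases behave differently. Chen [3] found the argument of [5] incomplete. He supplied a proof, with a better threshold, from Hoeffding's inequality and a series of calculus lemmas. Huber [12] obtained a clean analysis by changing the algorithm: he converts the samples to coin flips and adds exponential waiting times, so that the error is governed by a gamma distribution.

We keep the algorithm and work at the halting time itself. There is then no sample size to round, the overshoot does not enter the error analysis, and one calculation covers both directions of error. The tool is the classical stopped exponential of Ville [17], Wald [18] and Freedman [8], developed in great generality by Howard, Ramdas, McAuliffe and Sekhon [11]. We prove the instance that we need. The simplification lies in the two inequalities (3) and (4), which connect this tool directly to the stopping rule.

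The deterministic analysis in [7] compiles the sampler into a constant-depth circuit. It then applies Nisan's theorem [14], which rests on Håstad's switching lemma and the resulting lower bound for parity [10]. We replace this chain by a count of ancestors and the fact that a nonzero polynomial of degree at most $h$ has at most $h$ roots. The ingredients are again old. That only ancestors matter is the principle of barren-node removal [2, 15]. The covering property of graphs of polynomials is due to Kautz and Singleton [13], and obtaining limited independence from a linear map is standard [1]. We have not found either of our two analyses of these algorithms in the literature.

## 3 Randomized Approximation

As in [7], arithmetic operations and uniform draws from $[0,1)$ count as single steps. We assume $\mu>0$, which is automatic when every $l_i$ is positive.

### 3.1 The Bounded-Variance Algorithm

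Samples are drawn by likelihood weighting [9, 16]. List the nodes outside $\mathcal W$ as $Z_1,\dots,Z_{n-k}$, parents before children, and fix $\mathcal W=w$. Given $\alpha\in[0,1)^n$, assign these nodes in order, setting
$$Z_i=0\quad\text{if and only if}\quad \alpha_i\le\theta_i:=\mathbf{Pr}[Z_i=0\mid\pi(Z_i)].$$
The *score* of the resulting instantiation is
$$\zeta(\alpha)=\frac1\Pi\prod_{i=1}^k\mathbf{Pr}[W_i=w_i\mid\pi(W_i)]\;\in\;[\sigma^{-k},1].$$
For uniform $\alpha$, an instantiation is generated with probability equal to the product of the table entries of the $Z_i$. Multiplying by $\Pi\zeta$ supplies the remaining factors of its joint probability. Summing over instantiations gives
$$\nu:=\mathbf E\zeta=\mu/\Pi.$$

The algorithm draws independent scores $\zeta_1,\zeta_2,\dots$ and forms $S_t=\zeta_1+\dots+\zeta_t$. It halts at the first time $T$ at which
$$S_T\ge s:=\frac{c(1+\epsilon)}{\epsilon^2}\ln\frac2\delta,$$
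and returns $\phi=\Pi S_T/T$. Dagum and Luby take $c=4$ and $0<\epsilon\le2$.

### 3.2 Proof of Polynomial Runtime

**Theorem 1** *Let $\epsilon>0$, $0<\delta<1$ and $c\ge\max(3,2\epsilon)$. Then $\mathbf ET\le(s+1)\Pi/\mu$, and $|\phi-\mu|\le\epsilon\mu$ with probability at least $1-\delta$.*

PROOF The event $T\ge t$ is determined by $\zeta_1,\dots,\zeta_{t-1}$, and the scores drawn never total more than $s+1$. Hence, as in Wald's identity,
$$\nu\,\mathbf ET=\sum_{t\ge1}\mathbf E\big[\zeta_t\mathbf 1_{T\ge t}\big]=\mathbf E\sum_{t\le T}\zeta_t\le s+1 .$$
This proves the first claim and shows that $T$ is finite almost surely.

Let $\lambda=\pm2\epsilon/c$, so that $|\lambda|\le1$. For $|y|\le1$, the power series gives $e^y\le1+y+cy^2/4$, because $e-2<c/4$. Since $\zeta^2\le\zeta$,
$$\mathbf Ee^{\lambda\zeta}\le1+\lambda\nu+\epsilon^2\nu/c\le e^{\lambda\nu+\epsilon^2\nu/c}.$$
Therefore
$$M_t=\exp\big(\lambda(S_t-\nu t)-\epsilon^2\nu t/c\big)$$
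starts at $M_0=1$, and each new sample multiplies it by an independent factor of mean at most 1. Whether that sample is drawn depends only on the earlier ones, so $\mathbf EM_{\min(T,t)}$ is nonincreasing in $t$. By Fatou's lemma,
$$\mathbf EM_T\le1. \tag{2}$$

Suppose that the output is wrong, that is, $D:=|S_T-\nu T|>\epsilon\nu T$. Then
$$s\le S_T\le\nu T+D<\frac{1+\epsilon}{\epsilon}\,D. \tag{3}$$
For the choice of $\lambda$ that has the sign of $S_T-\nu T$, it follows that
$$\ln M_T=\frac{2\epsilon D-\epsilon^2\nu T}{c}>\frac{\epsilon D}{c}>\frac{\epsilon^2s}{c(1+\epsilon)}=\ln\frac2\delta. \tag{4}$$
By (2) and Markov's inequality, $M_T>2/\delta$ has probability at most $\delta/2$ for each of the two fixed values of $\lambda$. □

**Corollary 2** *If $\sigma$ is finite, every run halts within $\lceil\sigma^ks\rceil$ samples. Suppose that $\mathcal E$ has constant size and that $\sigma$ is polynomially bounded for $\{X\}\cup\mathcal E$. Then, for $0<\epsilon\le1$, we can approximate $\mathbf{Pr}[X=x\mid\mathcal E=e]$ within relative error $\epsilon$, with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$.*

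PROOF Each score is at least $\sigma^{-k}$ and takes polynomial time to generate. Estimate $\mathbf{Pr}[X=x,\mathcal E=e]$ and $\mathbf{Pr}[\mathcal E=e]$ with parameters $\epsilon/3$ and $\delta/2$, and return the ratio, truncated at 1. When both runs succeed, the relative error is at most $(2\epsilon/3)/(1-\epsilon/3)\le\epsilon$. □

### 3.3 Discussion of the Threshold

With $c=4$, Theorem 1 covers the algorithm of [7] over its whole range $0<\epsilon\le2$. The term $+1$ cannot be dropped. If $\mathcal W$ is a single root node, then $\zeta=1$, $\Pi=\mu$ and $T=\lceil s\rceil$, which violates (1) unless $s$ is an integer.

With $c=3$ and $\epsilon\le1$, we have
$$\Gamma\ln\frac2\delta-s=\frac{1+\epsilon}{\epsilon^2}\ln\frac2\delta\ge2\ln2>1,$$
so Theorem 1 gives (1) exactly as printed. For $\epsilon>1$, the answer 0 is a valid approximation and needs no samples.

## 4 Deterministic Approximation

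Let $d$ be the depth of the network, that is, the length of its longest directed path. Let $\Delta\ge2$ bound the number of parents of a node. Because the tables have polynomial size, we may take $\Delta=O(\log n)$, as is also done in [7]. Here $\log$ has base 2.

### 4.1 The Derandomized Algorithm

Restrict each $\alpha_i$ to $m$ binary digits, so that the score becomes a function of $N=nm$ bits. The algorithm of [7] takes these bits from Nisan's generator, which is defined as follows.

Let $h=\lceil\log N\rceil$, and let $p=\Theta((\log N)^{5d+8})$ be prime. Fix distinct polynomials $f_1,\dots,f_N$ of degree at most $h$ over $\mathbb F_p$. A *seed* $v$ assigns one bit to each point of $\mathbb F_p^2$. Output bit $j$ is the parity of the seed on the graph of $f_j$:
$$y_j=\bigoplus_{x\in\mathbb F_p}v\big(x,f_j(x)\big).$$
The algorithm returns $\Pi$ times the average score over all $2^{p^2}$ seeds. The map from seeds to strings is linear, so averaging over its image, the set $\Phi$ of [7], gives the same number.

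### 4.2 Proof of Subexponential Convergence

We show that the score reads few bits, that those bits are uniform, and that $m$ digits suffice. Let $\mathcal A$ consist of the nodes of $\mathcal W$ and all their ancestors.

**Lemma 3** *We have $|\mathcal A|\le2k\Delta^d$, and $\zeta(\alpha)$ depends only on the $\alpha_i$ with $Z_i\in\mathcal A$.*

PROOF Following arcs backward from $\mathcal W$ reaches at most $k(1+\Delta+\dots+\Delta^d)\le2k\Delta^d$ nodes. The set $\mathcal A$ contains the parents of each of its members. Thus its values are assigned without reference to other nodes, and they determine the score. □

**Lemma 4** *If $rh<p$ and the seed is uniform, then any $r$ of the bits $y_j$ are independent and uniform.*

PROOF Each graph has $p$ points, and two graphs share at most $h$. Among any $r$ graphs, each therefore has a point that lies on none of the others. Flipping the seed at that point flips the corresponding bit and preserves the other $r-1$. These flips are bijections on the seeds, so all $2^r$ patterns occur equally often. □

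**Lemma 5** *Let $\alpha$ be uniform on $[0,1)^n$, and let $\alpha'$ be its truncation to $m$ binary digits per coordinate. Then $|\mathbf E\zeta(\alpha')-\nu|\le n2^{-m}$.*

PROOF Run the sampler on both inputs, and let $\theta_i$ refer to the run on $\alpha$. If the runs first differ at $Z_i$, then $\alpha_i'\le\theta_i<\alpha_i$, and so $\alpha_i\in(\theta_i,\theta_i+2^{-m})$. This last event has probability at most $2^{-m}$, because $\theta_i$ is independent of $\alpha_i$. The two scores thus differ with probability at most $n2^{-m}$, and both lie in $[0,1]$. □

**Theorem 6** *Fix $k$, $d$ and $q$, and let $\sigma$ be polynomially bounded. Take $m=O(\log n)$ with $2^m>n^{q+1}\sigma^k$. For all sufficiently large $n$, the derandomized algorithm approximates $\mu$ with relative error less than $n^{-q}$. It runs in time $2^{O((\log n)^{10d+16})}$.*

PROOF By Lemma 3, the score depends on a fixed set of $r\le2k\Delta^dm$ bits. Since $rh=O((\log n)^{d+2})$, we have $rh<p$ for large $n$. By Lemma 4, the average over seeds is then exactly $\mathbf E\zeta(\alpha')$. By Lemma 5 and $\nu\ge\sigma^{-k}$, the relative error is at most $n2^{-m}\sigma^k<n^{-q}$. Each of the $2^{p^2}$ seeds is processed in polynomial time. □

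The condition on $m$ is met by $b\log n$ for a large constant $b$, which is the choice made in the proof in [7]; see also the appendix. The restriction to large $n$ is implicit there, since Nisan's theorem is asymptotic. It disappears if we also require $p>2k\Delta^dmh$. Conditional probabilities follow by taking a ratio, as in Corollary 2.

## 5 Deterministic Approximation, Revisited

Theorem 6 analyzes the particular algorithm of [7]. If any deterministic algorithm will do, Lemma 3 and barren-node removal already give a stronger conclusion, with no hypothesis on $\sigma$.

**Corollary 7** *For fixed $k$ and $d\ge1$, the probability $\mu$ can be computed exactly in time $2^{O((\log n)^d)}$.*

PROOF Sum the nodes outside $\mathcal A$ out of the joint distribution, children before parents. None has a child in $\mathcal A$. When its turn comes, each therefore appears only in its own factor, which sums to 1. What remains is
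$$\mu=\sum_{a\in\{0,1\}^{\mathcal A}:\ a_{\mathcal W}=w}\ \prod_{V\in\mathcal A}\mathbf{Pr}\big[V=a_V\mid\pi(V)=a_{\pi(V)}\big].$$
By Lemma 3, this sum has at most $2^{2k\Delta^d}$ terms. □

## 6 Conclusions

The bounded-variance algorithm is correct because a wrong answer forces one of two nonnegative random variables, each of mean at most 1, to exceed $2/\delta$. Its derandomization is correct because the generator is exactly uniform on the bits that the score reads. Under the hypotheses of that derandomization, summing over the ancestors of the query gives the exact answer within a smaller time bound.

## Appendix

### A.1: Choice of Precision

The proof of Theorem 6 in [7] takes $m$ to be a sufficiently large multiple of $\log n$. Figure 2 and Lemma 8 of that paper instead give values that do not depend on $k$. The following example, which is not used in our proofs, shows that the factor $\sigma^k$ in our condition on $m$ is needed.

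Let $k,\sigma\ge2$ and $\eta=\sigma^{-k}$. Take a root $Z$ with $\mathbf{Pr}[Z=0]=\eta$, and give it children $W_1,\dots,W_k$ with
$$\mathbf{Pr}[W_i=1\mid Z=0]=\sigma\eta,\qquad\mathbf{Pr}[W_i=1\mid Z=1]=\eta.$$
Add isolated nodes to reach size $n$. The local variance bound is $\sigma$. For $w=(1,\dots,1)$, the score is 1 when $Z=0$ and $\eta$ otherwise, so $\nu\le2\eta$. The truncated sampler sets $Z=0$ whenever its $m$ bits for $Z$ all vanish, so its mean score is at least $2^{-m}$. Even relative error 1 therefore requires $2^m\ge\sigma^k/4$.
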